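# Flow-based proximal gradient method for general structured sparse regression, with generalized maximum flow in almost-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression penalized by any mixture of overlapping $\ell_p$ group norms and fusion terms $|a\beta_j+a'\beta_k|$ with arbitrary real coefficients. We show that the proximal operator of such a mixture can be computed to high accuracy in time almost linear in the size of the penalty. The regression problem can therefore be solved in $O(1/\sqrt\varepsilon)$ iterations, each costing one gradient of the loss and almost-linear additional work. For this family, this answers a question of X. Chen, Lin, Kim, Carbonell and Xing (2012), whose smoothing method needs $O(1/\varepsilon)$ iterations. The result follows from a general reduction: a sum of convex, positively homogeneous functions of two positive variables can be minimized by solving polylogarithmically many ordinary minimum-cost flow problems. The same reduction solves the generalized maximum flow problem, with linear or concave gains, to high accuracy in almost-linear time.

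**Keywords:** Structured sparsity, proximal operator, majorization–minimization, generalized flow.

## 1. Introduction

Prior knowledge in high-dimensional regression often comes in several forms at once. Genes belong to overlapping pathways, and they are also linked by positive and negative correlations. The first kind of knowledge leads to the overlapping group lasso and the second to the graph-guided fused lasso.

When the proximal operator of the penalty is available, accelerated methods reach accuracy $\varepsilon$ in $O(1/\sqrt\varepsilon)$ iterations [Beck and Teboulle (2009)]. Fast proximal algorithms exist for nested groups, for $\ell_\infty$ groups and for total variation on a graph. Each relies on its own structure, and the proximal operator of a sum cannot in general be obtained by composing those of its terms.

The smoothing proximal gradient (SPG) method of X. Chen et al. (2012) avoids this operator. It treats group and fusion penalties together at linear cost per iteration, but takes $O(1/\varepsilon)$ iterations. In their Section 3.6, the authors ask whether a method of this generality can be raised to the rate $O(1/\sqrt\varepsilon)$.

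In this paper we obtain that rate for every mixture of the two penalties, with almost the same cost per iteration. The main features of the result are the following.

(a) Groups may overlap arbitrarily and use different $\ell_p$ norms. The fusion part may be $\|C\beta\|_1$ for any matrix $C$ with at most two nonzero entries per row.

(b) The iteration bound does not depend on the size or the weights of the penalty, except through the distance to a solution. No strong convexity or error bound is assumed.

(c) For a penalty of size $s$, a proximal step takes time $s^{1+o(1)}$, up to logarithmic factors in the accuracy and the data.

(d) Fusion terms with unequal coefficients are dual to flows with gains and losses. The method solves generalized maximum flow on $m$ arcs and $n$ nodes in time $m^{1+o(1)}$, up to logarithmic factors. The best earlier high-accuracy bound we know of is $\tilde O(m+n^{3/2})$ [Jiang et al. (2025)].

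The method is a majorization–minimization (MM) algorithm. Its surrogates are ordinary flow problems, and on a suitable box each step removes one eighth of the remaining error, whatever the data. A continuation argument shows that logarithmically many boxes suffice.

Section 2 sets up the problem. Section 3 presents the method and its complexity, and Section 4 discusses related methods. Section 5 treats multi-task regression and generalized flows, and Section 6 concludes. All proofs are in the Appendix.

## 2. Background: Regression regularized by mixed structured penalties

Let $\ell:\mathbb R^J\to\mathbb R$ be convex with an $L$-Lipschitz gradient. For the loss $\frac12\|y-X\beta\|_2^2$, one has $L=\lambda_{\max}(X^TX)$. We study

$$\min_{\beta\in\mathbb R^J} f(\beta)\equiv\ell(\beta)+\Omega(\beta),\tag{2.1}$$

where

$$\Omega(\beta)=\sum_{g\in\mathcal G}w_g\|\beta_g\|_{p_g}+\sum_{e=(j,k)\in E}|a_e\beta_j-\sigma_ea_e'\beta_k|.\tag{2.2}$$

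We assume that (2.1) has a minimizer.

(1) *Overlapping-group-lasso part.* The groups are arbitrary nonempty subsets of $\{1,\dots,J\}$, with $w_g\ge0$ and $1<p_g\le\infty$. Any $\ell_1$ term is included through singleton groups.

(2) *Graph-guided-fused-lasso part.* Here $j\ne k$, $a_e,a_e'\ge0$ and $\sigma_e\in\{+1,-1\}$. The usual penalty has $a_e=a_e'$, with $\sigma_e$ the sign of a correlation. Unequal coefficients shrink $\beta_j$ toward a prescribed multiple of $\beta_k$. These multiples need not be consistent around cycles.

The *size* of the penalty is $s=J+\sum_g|g|+|E|$.

We count arithmetic operations, comparisons and evaluations of the given one-variable functions at unit cost. The network subproblems have integer data, and we use two published algorithms for them.

**Fact 1** [L. Chen et al. (2022), Theorem 1.1]. On a network with $m$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded by $C$ in absolute value, an exact minimum-cost flow can be found with high probability in time $m^{1+o(1)}\log U\log C$.

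**Fact 2** [Bernstein, Nanongkai and Wulff-Nilsen (2022)]. In a directed graph with $n$ nodes, $m$ arcs, integer lengths at least $-C$ and no negative cycle, single-source distances can be found in expected time $O(m\log^8n\log C)$.

In both statements $U,C\ge2$. These two algorithms are the only source of randomness below.

## 3. Flow-based proximal gradient

The main task is to compute the proximal operator of $\Omega$, that is, to minimize

$$\Phi_v(\beta)=\tfrac12\|\beta\|_2^2-v^T\beta+\Omega(\beta)$$

for a given vector $v$. We first put the two parts of the penalty into a common form.

### 3.1. Reformulation of the penalty

Take nodes $0,1,\dots,n$ and a list of $m$ ordered pairs $e=(i,j)$ of distinct nodes, in which every node occurs. Given convex functions $\varphi_e:(0,\infty)\to\mathbb R$, we call

$$F(x)=\sum_{e=(i,j)}x_j\,\varphi_e(x_i/x_j),\qquad x\in(0,\infty)^{n+1},\tag{3.1}$$

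a *pairwise homogeneous* function. Every convex, positively homogeneous function of two positive variables has the form of one such term. We minimize with $x_0=1$, so a pair $(i,0)$ represents an arbitrary convex function of $x_i$ alone.

(1) *Reformulating a group norm.* For $1/p+1/q=1$ and $z,\eta\ge0$, let

$$\omega_p(z,\eta)=\max_{0\le\alpha\le1}\Big(\alpha z-\frac{\eta\,\alpha^q}{q}\Big).\tag{3.2}$$

This function is convex and positively homogeneous. It equals $z-\eta/q$ when $z\ge\eta$. When $z<\eta$ it equals $z^p/(p\eta^{p-1})$, read as $0$ for $p=\infty$. For $p=2$ it is the smoothed absolute value used by SPG, with smoothing parameter $\eta$. We give each group its own parameter $\eta_g$ and optimize over it.

(2) *Reformulating a fusion term.* The signs of the solution are unknown. We write $\beta_j=x_j^+-x_j^-$ with $x_j^\pm\ge0$ and fuse the two parts separately. An edge with $\sigma_e=-1$ joins parts of opposite sign.

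Together these give

$$\begin{aligned}F_v(x^+,x^-,\eta)={}&\sum_j\sum_{\pm}\Big(\tfrac12(x_j^\pm)^2\mp v_jx_j^\pm\Big)+\sum_{e=(j,k)}\sum_\pm\big|a_ex_j^\pm-a_e'x_k^{\pm\sigma_e}\big|\\&+\sum_gw_g\Big(\frac{\eta_g}{q_g}+\sum_{j\in g}\sum_\pm\omega_{p_g}(x_j^\pm,\eta_g)\Big).\end{aligned}\tag{3.3}$$

This is a function of the form (3.1), evaluated at $x_0=1$, with at most $3s$ terms.

**Proposition 1.** *For all nonnegative arguments, $F_v(x^+,x^-,\eta)\ge\Phi_v(x^+-x^-)$. Equality holds when $x^\pm=\max(\pm\beta,0)$ and $\eta_g=\|\beta_g\|_{p_g}$ for some $\beta$.*

It remains to minimize a general function (3.1). For $0<\mu\le1$, put

$$\mathcal K_\mu=\{x:\ x_0=1,\ \mu\le x_j\le1\text{ for }j\ge1\},\qquad F_\mu^*=\min_{\mathcal K_\mu}F.$$

Fix a final level $\mu=2^{-S}$ with $S\ge1$ an integer, and an accuracy $0<\delta\le1$. Let $M\ge1$ bound every $|\varphi_e|$ on $[\mu/2,2/\mu]$, and set

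$$\zeta=\frac{\mu\delta}{34},\qquad b=\Big\lceil\log_2\frac{8mM}{\zeta}\Big\rceil.\tag{3.4}$$

### 3.2. Flow approximation to a pairwise homogeneous function

Flow algorithms minimize sums of convex functions of *differences* of variables. The terms of (3.1) do not have this form, but they come close to it when steps are measured in relative terms.

Fix $x\in\mathcal K_\mu$. For $e=(i,j)$, let $r_e=x_i/x_j$ and

$$\psi_e(d)=x_j\big[\varphi_e(r_e(1+d))-\varphi_e(r_e)\big],\qquad \psi_e^{[\tau]}(d)=\tau\,\psi_e(d/\tau).$$

The function $\psi_e$ is convex on $(-1,\infty)$ and vanishes at $0$. Write $x\circ(1+h)$ for the vector with entries $x_j(1+h_j)$. Since $(1+h_i)/(1+h_j)=1+(h_i-h_j)/(1+h_j)$, we have the exact identity

$$F(x\circ(1+h))=F(x)+\sum_{e=(i,j)}\Big[x_j\varphi_e(r_e)h_j+\psi_e^{[1+h_j]}(h_i-h_j)\Big].\tag{3.5}$$

Only the superscript $1+h_j$ prevents this from being a flow objective, so we replace it by $1/2$. Let $\widehat\psi_e$ be the piecewise linear interpolant of $\psi_e^{[1/2]}$ on $[-\frac14,\frac14]$, with knots $0$ and $\pm2^{-k}$ for $2\le k\le b$. The surrogate is

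$$Q_x(h)=F(x)+\sum_{e=(i,j)}\Big[x_j\varphi_e(r_e)h_j+\widehat\psi_e(h_i-h_j)\Big].$$

We use it on boxes

$$\mathcal B(\bar x)=\{z:\ z_0=1,\ \bar x_j/2\le z_j\le\bar x_j\text{ for }j\ge1\}.$$

For $x\in\mathcal B=\mathcal B(\bar x)$, the admissible steps are

$$\mathcal H_x=\{h:\ h_0=0,\ \|h\|_\infty\le\tfrac18,\ x\circ(1+h)\in\mathcal B\}.$$

**Proposition 2.** *Let $x\in\mathcal B\subset\mathcal K_\mu$. Then $F(x\circ(1+h))\le Q_x(h)$ for all $h\in\mathcal H_x$, and*

$$\min_{\mathcal H_x}Q_x\le\tfrac78F(x)+\tfrac18\min_{\mathcal B}F+\zeta.$$

*Illustration of Proposition 2.* Consider the term $(x_1-(1+\theta)x_2)_+$ at $x=(1,1)$, with $\theta>0$. After a relative step it equals $(h_1-h_2-\theta(1+h_2))_+$. Freezing the superscript moves the threshold from $\theta(1+h_2)$ to $\theta/2$. The two functions are not within any constant factor of each other. Their thresholds are, however, so shortening the step by a constant factor compensates for the change, however large the weight of the term.

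### 3.3. Continuation

Proposition 2 is useful only when the box contains a good point. We start at the level $1$, where the feasible set is a single point, and repeatedly halve the level.

**Proposition 3.** *Let $0<\nu\le1$, and let $\bar x\in\mathcal K_\nu$ satisfy $F(\bar x)\le F_\nu^*+\Delta$. Then $\mathcal B(\bar x)\subset\mathcal K_{\nu/2}$ and*

$$\min_{\mathcal B(\bar x)}F\le F_{\nu/2}^*+\tfrac32\Delta.$$

The reason is that homogeneity and convexity force each two-variable term to be submodular. Neither differentiability nor uniqueness of the minimizer is needed.

> **Algorithm 1** (minimization of a pairwise homogeneous function)
>
> **Initialization:** set $x=(1,\dots,1)$, and define $\zeta$ and $b$ by (3.4).
>
> **Iterate** $S$ times:
> 1. Set $\mathcal B=\mathcal B(x)$.
> 2. Repeat $6b$ times: find $h\in\mathcal H_x$ with $Q_x(h)\le\min_{\mathcal H_x}Q_x+\zeta$, and replace $x$ by $x\circ(1+h)$.
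>
> **Output:** $x$.

### 3.4. Issues on the computation of the surrogate step

**Proposition 4.** *Each $h$ in Step 2 can be obtained from one minimum-cost circulation problem and one shortest-path problem, both with $O(mb)$ arcs and $O(b)$-bit integer data. The expected time is $(mb)^{1+o(1)}b^2$.*

These networks have linear costs and conserve flow on every arc. The functions $\varphi_e$ are accessed only through their values.

### 3.5. Convergence rate and time complexity

**Theorem 1.** *Algorithm 1 returns $x\in\mathcal K_\mu$ with $F(x)\le F_\mu^*+\delta$. It solves $6bS$ minimum-cost circulation problems and runs in expected time*

$$m^{1+o(1)}\log^6\frac{mM}{\mu\delta}.$$

Applying Theorem 1 to (3.3) gives the proximal operator.

**Theorem 2.** *Let $W\ge2$ bound all $|v_j|$, $w_g$, $a_e$ and $a_e'$, and let $0<\delta\le1$. A vector $\widehat\beta$ with $\Phi_v(\widehat\beta)\le\min\Phi_v+\delta$ can be computed in expected time*

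$$s^{1+o(1)}\log^6\frac{sW}{\delta}.$$

*In particular, $\|\widehat\beta-\operatorname{prox}_\Omega(v)\|_2\le\sqrt{2\delta}$.*

The outer iteration has the same momentum as SPG, but it is applied to the unsmoothed objective.

> **Algorithm 2** (flow-based proximal gradient descent)
>
> **Initialization:** choose $\beta^0$ and $\varepsilon>0$, and set $z^0=\beta^0$.
>
> **Iterate** for $t=0,1,2,\dots$:
> 1. Set $v^t=z^t-\nabla\ell(z^t)/L$.
> 2. Use Theorem 2 to find $\beta^{t+1}$ minimizing $\frac L2\|\beta-v^t\|_2^2+\Omega(\beta)$ to within $\delta_t=\varepsilon/(4(t+2)^6)$.
> 3. Set $z^{t+1}=\beta^{t+1}+\frac t{t+3}(\beta^{t+1}-\beta^t)$.

**Theorem 3.** *Let $\beta^*$ minimize (2.1), and let $R=\|\beta^0-\beta^*\|_2$. Then $f(\beta^t)-f(\beta^*)\le\varepsilon$ whenever*

$$t\ge\max\Big\{1,\ R\sqrt{2L/\varepsilon}\Big\}.$$

*Iteration $t$ takes one gradient of $\ell$ and expected time $s^{1+o(1)}\Lambda_t^6$, where*

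$$\Lambda_t=\log\big(s+t+R+\|v^0\|_2+W_\Omega/L+L/\varepsilon+\varepsilon/L\big)$$

*and $W_\Omega$ is the largest coefficient in (2.2).*

### 3.6. Summary and discussions

Table 1 compares the guarantees. In high dimension, the order $O(1/\sqrt\varepsilon)$ for the number of gradients is optimal even when $\Omega=0$.

*Table 1. Comparison of methods, omitting logarithmic factors and the gradient of the loss.*

| Method | Penalty | Iterations | Work per iteration |
|---|---|---|---|
| SPG | any mixture (2.2) | $O(1/\varepsilon)$ | $O(s)$ |
| Tree algorithm | nested $\ell_2$ or nested $\ell_\infty$ groups | $O(1/\sqrt\varepsilon)$ | $O(s)$ |
| Convex-cost flow | $\ell_\infty$ groups, or total variation | $O(1/\sqrt\varepsilon)$ | $s^{1+o(1)}$ |
| Algorithm 2 | any mixture (2.2) | $O(1/\sqrt\varepsilon)$ | $s^{1+o(1)}$ |

Methods that see a general penalty matrix only through matrix–vector products are subject to an $\Omega(1/\varepsilon)$ lower bound [Ouyang and Xu (2021)]. Algorithm 2 reads the entries of the matrix, so that bound does not apply.

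**Remark.** SPG also applies to $\|C\beta\|_1$ with arbitrary $C$, and Theorem 2 does not. Allowing three nonzero entries per row would already give the general case. Indeed, for any $A>0$,

$$\Big|\sum_{i=1}^kc_i\beta_i\Big|=\min_{u:\ u_0=u_k=0}\ \sum_{i=1}^k|c_i\beta_i-A(u_i-u_{i-1})|,$$

and the quadratic terms of the new variables are negligible for large $A$. For general $C$, the norm of the proximal point is the distance from $v$ to $\{C^T\alpha:\|\alpha\|_\infty\le1\}$. Such an extension would therefore test approximate feasibility of arbitrary bounded linear programs in almost-linear time.

## 4. Related optimization methods

### 4.1. Connections with majorization–minimization and scaling

The MM methods discussed by X. Chen et al. (2012) use quadratic surrogates. The surrogate $Q_x$ instead keeps the kinks of the objective. Its analysis follows the pattern of iterative refinement [Adil et al. (2019)] and box-constrained Newton methods [Allen-Zhu et al. (2017), Cohen et al. (2017)], which evaluate an upper model at a shortened optimal step. The new ingredient is the model obtained from (3.5).

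Proposition 3 uses the lattice argument of Topkis (1978). It is a multiplicative counterpart of the proximity theorems of discrete convex analysis [Murota (2003)]. Related monotonicity properties drive continuation methods for M-matrices [Ahmadinejad et al. (2019), Vladu (2025), Liu, Sidford and Tu (2026)]. The passage from Theorem 2 to Theorem 3 is the known analysis of inexact proximal steps [Schmidt, Le Roux and Bach (2011)].

### 4.2. Related work for the group-lasso penalty

Jenatton et al. (2011) compute the proximal operator for nested groups. Mairal et al. (2011) reduce it to a quadratic flow problem for $\ell_\infty$ groups. For Euclidean groups with arbitrary overlap, Liu and Ye (2010) and Dai and Robinson (2022) use iterative inner solvers. Variational formulas with one auxiliary variable per group are standard [Bach et al. (2012)].

Two refinements of smoothing should also be mentioned. Gradient sliding [Lan and Ouyang (2022)] needs only $O(1/\sqrt\varepsilon)$ gradients of the loss, but still $O(1/\varepsilon)$ operations with the penalty matrix. Homotopy smoothing [Xu et al. (2016)] improves the exponent under an error bound, whose constant enters the complexity.

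### 4.3. Related work for fused lasso and generalized flow

Total variation problems reduce to ordinary flows [Hochbaum (2001), Chambolle and Darbon (2009)], as do sums of convex functions of differences [Ahuja, Hochbaum and Orlin (2003)]. Proposition 4 uses this duality. L. Chen et al. (2022) solve such convex-cost flow problems in almost-linear time. Doubling the variables to remove signs is a device from the study of inequalities in two variables [Hochbaum et al. (1993)].

For flows with gains, Goldberg, Plotkin and Tardos (1991) already combined node rescaling with ordinary minimum-cost flows, using polynomially many calls. Theorem 1 needs polylogarithmically many. Interior-point methods for lossy networks take time $\tilde O(m^{3/2})$ [Daitch and Spielman (2008)], $\tilde O(m\sqrt n)$ [Lee and Sidford (2014)] and $\tilde O(m+n^{3/2})$ [Jiang et al. (2025)]. They also allow arc costs, which we do not. Olver and Végh (2020) give an exact, strongly polynomial algorithm, and Végh (2014) gives a polynomial algorithm for concave gains. Both of these bounds are at least of order $mn$.

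## 5. Extensions

### 5.1. Multi-task regression with structures on inputs and outputs

Let $B\in\mathbb R^{J\times K}$ be a coefficient matrix, with loss $\frac12\|Y-XB\|_F^2$. Penalize every column by a penalty (2.2) of size $s_{\rm in}$, and every row by one of size $s_{\rm out}$. The total is again of the form (2.2), with size at most $Ks_{\rm in}+Js_{\rm out}$. Theorem 3 applies with $L=\lambda_{\max}(X^TX)$. This covers, for example, overlapping pathways on the inputs combined with a signed correlation graph on the outputs.

### 5.2. Generalized maximum flow

Consider a directed network on nodes $0,\dots,n$, with sink $0$, $m$ arcs, and no loops or isolated nodes. Node $j$ has a supply $u_j\in\mathbb R$. If $\xi_e\in[0,c_e]$ units enter arc $e$, then $\Gamma_e(\xi_e)$ units leave it, where $\Gamma_e$ is concave and $\Gamma_e(0)=0$. The classical case is $\Gamma_e(\xi)=\gamma_e\xi$, and the gains $\gamma_e$ may exceed one. The excess at node $j$ is

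$$\operatorname{ex}_j(\xi)=u_j+\sum_{e\text{ into }j}\Gamma_e(\xi_e)-\sum_{e\text{ out of }j}\xi_e.$$

The problem is to maximize $\operatorname{ex}_0(\xi)$ subject to $\operatorname{ex}_j(\xi)\ge0$ for $j\ne0$. We count the maximization of $\Gamma_e(\xi)-\kappa\xi^2-\rho\xi$ over $[0,c_e]$ as one operation. For linear gains it has a closed form.

**Theorem 4.** *Suppose the problem is feasible, with value $\mathrm{OPT}$. Let $W\ge2$ bound all $|u_j|$, all $c_e$ and the Lipschitz constants of the $\Gamma_e$, and let $0<\varepsilon\le1$. In expected time $m^{1+o(1)}\log^6(mW/\varepsilon)$ one can find $0\le\xi\le c$ with*

$$\operatorname{ex}_0(\xi)\ge\mathrm{OPT}-\varepsilon,\qquad\operatorname{ex}_j(\xi)\ge-\varepsilon\quad(j\ne0).$$

The proof applies Theorem 1 to the dual problem in the node prices. A small quadratic perturbation of the gains preserves homogeneity and allows the flow to be read off from the prices.

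## 6. Conclusions and future work

Overlapping group norms, signed fusion terms and flows with gains all lead to pairwise homogeneous functions. Minimizing such a function takes only polylogarithmically many ordinary flow computations. This gives the accelerated rate for the whole family (2.2) with almost-linear work per iteration.

The results are complexity bounds, and we report no experiments. The algorithm behind Fact 1 is not currently practical, although Algorithm 1 can call any minimum-cost flow solver. Fusion terms with offsets, $|a\beta_j+a'\beta_k-d|$, are not homogeneous and are not covered. Handling them would extend Theorem 4 to generalized flows with arc costs.

## Appendix

### A.1. Proof of Proposition 1

We first show that, for a nonnegative vector $z$ and $\eta\ge0$,

$$\frac\eta q+\sum_i\omega_p(z_i,\eta)\ge\|z\|_p,\tag{A.1}$$

with equality at $\eta=\|z\|_p$. Choose $\alpha\ge0$ with $\|\alpha\|_q=1$ and $\alpha^Tz=\|z\|_p$. Inserting $\alpha_i\in[0,1]$ in (3.2) and summing gives (A.1). If $\eta=\|z\|_p>0$, then every $z_i\le\eta$, and the left side equals $\eta/q+\eta/p=\eta$. If $z=0$ and $\eta=0$, both sides vanish.

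Now let $\beta=x^+-x^-$. Since $|\beta_j|\le\max(x_j^+,x_j^-)$, we have

$$\beta_j^2\le(x_j^+)^2+(x_j^-)^2,\qquad\|\beta_g\|_p\le\|(x_g^+,x_g^-)\|_p.$$

Since $\sigma\beta_k=x_k^{\sigma}-x_k^{-\sigma}$, we also have

$$|a\beta_j-\sigma a'\beta_k|\le|ax_j^+-a'x_k^{\sigma}|+|ax_j^--a'x_k^{-\sigma}|.$$

Together with (A.1), these inequalities give $F_v\ge\Phi_v$. They are all equalities when $x^\pm=\max(\pm\beta,0)$. For the last one, this is the identity $|A-B|=|A_+-B_+|+|(-A)_+-(-B)_+|$. ∎

### A.2. Proof of Proposition 2

We omit the subscript $e$. Since $\psi$ is convex and $\psi(0)=0$, we have $\psi(\lambda u)\le\lambda\psi(u)$ for $0\le\lambda\le1$. Hence

$$\psi^{[\tau']}(d)\le\psi^{[\tau]}(d)\qquad\text{whenever }\tau'\ge\tau>\max(0,-d).\tag{A.2}$$

*Majorization.* If $h\in\mathcal H_x$, then $|h_i-h_j|\le\frac14$ and $1+h_j\ge\frac12$. An interpolant of a convex function lies above it. Thus $\psi^{[1+h_j]}\le\psi^{[1/2]}\le\widehat\psi$ at $h_i-h_j$, and (3.5) gives the first claim.

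*An upper bound on the interpolant.* We claim that

$$\widehat\psi(d)\le\psi^{[1/4]}(d)+8M2^{-b}\qquad\text{for }|d|<\tfrac14.\tag{A.3}$$

If $|d|\ge2^{-b}$, take a knot $d'$ of the same sign with $|d|\le|d'|\le2|d|$. The function $\widehat\psi$ is convex and vanishes at $0$, so by (A.2),

$$\widehat\psi(d)\le\frac d{d'}\widehat\psi(d')=\frac d{2d'}\psi(2d')=\psi^{[d/(2d')]}(d)\le\psi^{[1/4]}(d).$$

For smaller $d$, note that $r\in[\mu,1/\mu]$ and $x_j\le1$, so $|\psi(\pm\frac12)|\le2M$. Secant slopes of a convex function are monotone, which gives

$$|\psi(u)|\le4M|u|\qquad\text{for }|u|\le\tfrac12.\tag{A.4}$$

As $b\ge3$, both $|\widehat\psi(d)|$ and $|\psi^{[1/4]}(d)|$ are at most $4M|d|$ when $|d|<2^{-b}$. This proves (A.3).

*Progress.* Let $z$ minimize $F$ on $\mathcal B$, and write $z=x\circ(1+h)$. Since $x,z\in\mathcal B$, we have $\frac12\le1+h_j\le2$ for all $j$. Therefore $h/8\in\mathcal H_x$, and each $d=h_i-h_j$ satisfies $|d/8|\le\frac3{16}$. By (A.2),

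$$\psi^{[1/4]}(d/8)=\tfrac18\psi^{[2]}(d)\le\tfrac18\psi^{[1+h_j]}(d).$$

Combining this with (A.3), summing over the pairs and using (3.5), we obtain

$$Q_x(h/8)\le F(x)+\tfrac18\big(F(z)-F(x)\big)+8mM2^{-b}.$$

The last term is at most $\zeta$ by (3.4). ∎

### A.3. Proof of Proposition 3

Let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. We first show that

$$F(x\wedge y)+F(x\vee y)\le F(x)+F(y)\qquad\text{for all }x,y\in(0,\infty)^{n+1}.\tag{A.5}$$

Consider one term $\omega(a,c)=c\,\varphi(a/c)$. The only nontrivial case is that its two arguments are $(a',c)$ and $(a,c')$ with $a<a'$ and $c<c'$. Let $r\mapsto\lambda r+\lambda'$ be the chord of $\varphi$ over $[a/c',a'/c]$. Both $a/c$ and $a'/c'$ lie in this interval, so

$$\omega(a,c)+\omega(a',c')\le\lambda(a+a')+\lambda'(c+c')=\omega(a',c)+\omega(a,c').$$

This proves (A.5).

The inclusion $\mathcal B(\bar x)\subset\mathcal K_{\nu/2}$ is immediate. Let $y$ minimize $F$ on $\mathcal K_{\nu/2}$, and put $y'=\bar x\wedge y\in\mathcal K_{\nu/2}$. Since $\bar x\vee y\in\mathcal K_\nu$, (A.5) gives

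$$F(y')\le F(y)+F(\bar x)-F(\bar x\vee y)\le F_{\nu/2}^*+\Delta.$$

Next put $z=y'\vee(\bar x/2)$, where coordinate $0$ of $\bar x$ is halved as well. Then $z_0=1$ and $z\in\mathcal B(\bar x)$. Moreover, $(2y')\wedge\bar x\in\mathcal K_\nu$. By (A.5) and the homogeneity of $F$,

$$F(z)\le F(y')+\tfrac12\big[F(\bar x)-F((2y')\wedge\bar x)\big]\le F_{\nu/2}^*+\tfrac32\Delta.\qquad∎$$

### A.4. Proof of Proposition 4

By (A.4) and the geometric spacing of the knots, the slopes of $\widehat\psi_e$ are at most $12M$ in absolute value. A convex piecewise linear function is an affine function plus a nonnegative combination of hinges. On $\mathcal H_x$, a linear term $c(h_i-h_j)$ with $c\ge0$ equals $c(h_i-h_j+1)_+-c$. Every linear term of $Q_x$ can be put in this form, because $h_0=0$. Thus, on $\mathcal H_x$,

$$Q_x(h)=\text{const}+\sum_{a=1}^{N}c_a\,(h_{i_a}-h_{j_a}-t_a)_+,\tag{A.6}$$

where $N=O(mb)$, $0\le c_a\le24M$, and $t_a\in[-1,1]$ is a multiple of $2^{-b}$. The set $\mathcal H_x$ is a box $\underline h\le h\le\overline h$ containing $0$.

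*Rounding.* Round all $c_a$, $\underline h_j$ and $\overline h_j$ toward zero, to multiples of $2^{-b'}$. On the box, rounding the $c_a$ lowers the sum in (A.6) by at most $2N2^{-b'}$. Shrinking the box raises the minimum by at most $48MN2^{-b'}$. Choose $b'\ge b$ with $b'=O(b)$ and $50MN2^{-b'}\le\zeta$. An exact minimizer of the rounded problem is then admissible in Step 2.

*Removing the box.* Let $\bar c=1+\sum_ac_a$. For each $j\ge1$, add the hinges

$$\bar c\,(h_j-h_0-\overline h_j)_++\bar c\,(h_0-h_j+\underline h_j)_+.$$

The resulting function depends only on differences, so we may normalize $h_0=0$. Moving a coordinate that lies outside the box toward it strictly decreases the function. Hence its unconstrained minimizers solve the rounded problem.

*Duality.* For each hinge $a$, create an arc from $j_a$ to $i_a$ with capacity $c_a$ and cost $t_a$. For every feasible circulation $\xi$ and every $h$,

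$$\sum_ac_a(h_{i_a}-h_{j_a}-t_a)_+\ge\sum_a\xi_a(h_{i_a}-h_{j_a}-t_a)=-\sum_a\xi_at_a.$$

Equality holds if

$$\xi_a<c_a\Rightarrow h_{i_a}-h_{j_a}\le t_a,\qquad\xi_a>0\Rightarrow h_{i_a}-h_{j_a}\ge t_a.\tag{A.7}$$

Let $\xi$ be a minimum-cost circulation. Its residual network has no negative cycle. Add a source joined to every node at cost zero, and let $h$ be the distances from it. These distances satisfy (A.7), so $h$ is a minimizer.

After multiplication by $2^{b'}$, all data are $O(b)$-bit integers, and Facts 1 and 2 give the time bound. Feasibility and (A.7) can be checked directly. A run that fails or exceeds its time limit can therefore be repeated, and the output is always correct. ∎

### A.5. Proof of Theorem 1

The box used in stage $k$ lies in $\mathcal K_{2^{-k}}\subset\mathcal K_\mu$. Within a stage, let $G=F(x)-\min_{\mathcal B}F$. By Proposition 2, one step replaces $G$ by at most $\frac78G+2\zeta$. Initially $G\le2mM$, and $(7/8)^6<\frac12$. After $6b$ steps,

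$$G\le2mM2^{-b}+16\zeta\le17\zeta.$$

Let $\Delta_k=F(x)-F^*_{2^{-k}}$ at the end of stage $k$. Then $\Delta_0=0$, and Proposition 3 gives $\Delta_{k+1}\le\frac32\Delta_k+17\zeta$. Hence

$$\Delta_S\le34\zeta\,(3/2)^S\le34\zeta/\mu=\delta.$$

Since $S\le b$, Proposition 4 bounds the expected time by $(mb)^{1+o(1)}b^4\le m^{1+o(1)}b^6$. ∎

### A.6. Proof of Theorem 2

Let $A=JW$, substitute $\beta=A\beta'$, and divide $\Phi_v$ by $A^2$. This divides $v$ and all penalty coefficients by $A$, and the required accuracy becomes $\delta'=\delta/A^2$. We may thus assume that $|v_j|\le1/J$ and that all coefficients are at most $1$.

The proximal operator is nonexpansive and fixes $0$. The minimizer $\beta^\circ$ of $\Phi_v$ therefore satisfies $\|\beta^\circ\|_1\le\sqrt J\|v\|_2\le1$. Its lift in Proposition 1 lies in the unit cube.

On that cube, each of the at most $3s$ terms of $F_v$ is $2$-Lipschitz in the maximum norm. Raising all coordinates of the lift to at least $\mu$ shows that

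$$\min_{\mathcal K_\mu}F_v\le\min\Phi_v+6s\mu.$$

Let $\mu$ be the largest power of two not exceeding $\delta'/(12s)$. We may take $M=4/\mu^2$. Theorem 1 with accuracy $\delta'/2$ returns a point with $F_v\le\min\Phi_v+\delta'$ in the stated time. By Proposition 1, $\widehat\beta=x^+-x^-$ has the required objective value. The distance bound follows because $\Phi_v$ is $1$-strongly convex. ∎

### A.7. Proof of Theorem 3

Put $\theta_t=2/(t+2)$ and $e_t=f(\beta^t)-f(\beta^*)$. Define $u^0=\beta^0$ and $u^{t+1}=\beta^t+(\beta^{t+1}-\beta^t)/\theta_t$. Then $z^t=(1-\theta_t)\beta^t+\theta_tu^t$.

Let $p$ be the exact minimizer in Step 2. Strong convexity gives $\|\beta^{t+1}-p\|_2\le\sqrt{2\delta_t/L}$. Together with the smoothness and convexity of $\ell$, it also gives, for every $\beta$,

$$f(\beta^{t+1})\le f(\beta)+\tfrac L2\|\beta-z^t\|_2^2-\tfrac L2\|\beta-p\|_2^2+\delta_t.$$

Take $\beta=(1-\theta_t)\beta^t+\theta_t\beta^*$, and write $\tilde u=\beta^t+(p-\beta^t)/\theta_t$ and $\rho_t=\sqrt{2\delta_t/L}/\theta_t$. Using the convexity of $f$ and multiplying by $2/(L\theta_t^2)$, we get

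$$\frac{(t+2)^2}{2L}e_{t+1}+\|\tilde u-\beta^*\|_2^2\le\frac{t(t+2)}{2L}e_t+\|u^t-\beta^*\|_2^2+\rho_t^2.$$

Let $A_0=R$, and let $A_t^2=\frac{(t+1)^2}{2L}e_t+\|u^t-\beta^*\|_2^2$ for $t\ge1$. The right side above is at most $A_t^2+\rho_t^2$, and $\|u^{t+1}-\tilde u\|_2\le\rho_t$. Therefore

$$A_{t+1}\le A_t+2\rho_t=A_t+(t+2)^{-2}\sqrt{\varepsilon/(2L)}.$$

Hence $A_t\le R+\sqrt{\varepsilon/(2L)}$, and for $t\ge1$,

$$e_t\le\frac{(R\sqrt{2L}+\sqrt\varepsilon)^2}{(t+1)^2}.$$

This gives the iteration bound.

Each $z^t$ is a convex combination of $u^0,\dots,u^t$, so $\|z^t-z^0\|_2\le2R+\sqrt{\varepsilon/(2L)}$. Also $\|v^t-v^0\|_2\le2\|z^t-z^0\|_2$. Theorem 2, applied to $\Omega/L$ with accuracy $\min(1,\delta_t/L)$, now gives the time bound. ∎

### A.8. Proof of Theorem 4

Let $Y=4mW^2$, so that $\sum_j|\operatorname{ex}_j(\xi)|\le Y$ for all $0\le\xi\le c$. Let $A$ be the least power of two with $A\ge4Y/\varepsilon$. Call a price vector $\pi$ admissible if $\pi_0=1$ and $1/A\le\pi_j\le A$ for $j\ge1$. Define

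$$\mathcal L(\pi,\xi)=\sum_j\pi_j\operatorname{ex}_j(\xi)-A^{-2}\sum_{e=(i,j)}\pi_j\xi_e^2,\qquad F(\pi)=\max_{0\le\xi\le c}\mathcal L(\pi,\xi).$$

The maximization separates over the arcs:

$$F(\pi)=\sum_ju_j\pi_j+\sum_{e=(i,j)}\ \max_{0\le\xi_e\le c_e}\Big[\pi_j\big(\Gamma_e(\xi_e)-A^{-2}\xi_e^2\big)-\pi_i\xi_e\Big].$$

Each arc term is a maximum of linear functions of $(\pi_i,\pi_j)$. With $\pi_0=x_0$ and $\pi_j=Ax_j$ for $j\ge1$, the function $F$ is thus pairwise homogeneous. The admissible prices correspond to $\mathcal K_\mu$ with $\mu=A^{-2}$, and we may take $M=2A^3W^2$. Let $F^*$ be the minimum over admissible prices. In the stated time, Theorem 1 gives an admissible $\pi$ with $F(\pi)\le F^*+A^{-5}$. We output the maximizer $\xi$ of $\mathcal L(\pi,\cdot)$.

The function $\mathcal L$ is linear in $\pi$ and concave in $\xi$ on compact boxes, so it has a saddle point $(\pi^*,\xi^*)$. Strong concavity and the inequality $\mathcal L(\pi,\xi^*)\ge F^*$ give

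$$A^{-3}\|\xi-\xi^*\|_2^2\le\mathcal L(\pi,\xi)-\mathcal L(\pi,\xi^*)\le F(\pi)-F^*\le A^{-5}.$$

Hence $\|\xi-\xi^*\|_2\le1/A$, and each excess at $\xi$ is within $Y/A$ of its value at $\xi^*$.

Let $\xi^\circ$ be an optimal flow. For every admissible $\pi'$,

$$\sum_j\pi_j'\operatorname{ex}_j(\xi^*)\ge\mathcal L(\pi',\xi^*)\ge\mathcal L(\pi^*,\xi^\circ)\ge\mathrm{OPT}-Y/A.$$

Taking $\pi_j'=1/A$ for all $j\ge1$ gives $\operatorname{ex}_0(\xi^*)\ge\mathrm{OPT}-2Y/A$. Raising a single $\pi_j'$ to $A$ gives

$$A\operatorname{ex}_j(\xi^*)\ge\mathrm{OPT}-Y/A-Y\ge-3Y.$$

All errors at $\xi$ are therefore at most $4Y/A\le\varepsilon$. ∎
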